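# Uniform Operational Repairs Beyond Primary Keys

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the uniform-repair semantics of operational consistent query answering, the probability of an answer is the fraction of operational repairs that entail it. Calautti, Livshits, Pieris and Schneider gave a fully polynomial-time randomized approximation scheme (FPRAS) for primary keys, and left the case of arbitrary keys open. We settle that problem. More generally, assuming RP ≠ NP, we determine the approximability in data complexity of every conjunctive query, self-joins included, under every set of functional dependencies (FDs) outside an explicit exceptional family. The exceptional sets reduce to three, four or five keys that, apart from one of them, pairwise cover all the attributes. They remain open, and they never arise for unary FDs.

On the positive side, an FPRAS exists whenever the FDs pass the simplification test known from cardinality repairs, which covers two keys per relation. For self-join-free queries of bounded generalized hypertreewidth, this holds even in combined complexity. On the negative side, unless RP = NP, three unary keys over a ternary relation already rule out an FPRAS for an atomic query. Behind this is a result of independent interest: under the same assumption, there is no FPRAS for counting all three-dimensional matchings in a set of distinct triples.

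## 1 Introduction

Consistent query answering (CQA) [4] gives meaning to a query over an inconsistent database by evaluating it over the repairs of that database. Exact answers are usually intractable, so one looks for approximations with error guarantees. This was the motivation for the operational framework of Calautti, Libkin and Pieris [7], in which a repair is the outcome of a process that removes violations one at a time. For functional dependencies (FDs), a step deletes one or both of two conflicting facts.

Calautti, Livshits, Pieris and Schneider [8] studied three uniform probability distributions for this process. We focus on the first one, *uniform repairs*, which makes all outcomes equally likely. They showed that every conjunctive query then admits a fully polynomial-time randomized approximation scheme (FPRAS) under primary keys. They also gave a set of FDs and a query without an FPRAS, unless RP = NP. Later they obtained an FPRAS in combined complexity for self-join-free queries of bounded generalized hypertreewidth, again under primary keys [9]. Arbitrary keys were left open. For them, [8] shows only that the *number* of repairs is inapproximable for a certain set of seven keys.

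The wider question is which schemas and queries can be approximated. Two small cases show what is at stake. If both attributes of $R(A,B)$ are keys, then the consistent subsets of a database are the matchings of a bipartite graph. If all three attributes of $R(A,B,C)$ are keys, then they are three-dimensional matchings. Finding a largest such matching is NP-hard, but this says little about counting them, since the largest matchings may be a negligible fraction of the total. The usual remedy is to repeat every triple many times. A database is a set, so that remedy is not available.

Our results are as follows.

1. Call a set of FDs *simplifiable* if it passes the test of Livshits, Kimelfeld and Roy [17] for computing cardinality repairs. Under simplifiable FDs, every conjunctive query admits an FPRAS. For self-join-free queries of bounded generalized hypertreewidth, the FDs and the query may be part of the input.

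2. Unless RP = NP, there is no FPRAS for counting the three-dimensional matchings in a set of triples. Consequently, there is none for an atomic query under three unary keys. This answers the question of [8].

3. Assuming RP ≠ NP, a decidable criterion separates the approximable pairs of an FD set and a conjunctive query from the inapproximable ones, provided that no relation has an *exceptional* set of FDs (Definition 4.2). The criterion applies to queries with self-joins. It gives a complete dichotomy for unary FDs, and for keys whose left-hand sides leave an attribute of each relation unused.

We do not classify the exceptional sets. The smallest is $\{AB\to C,\ AC\to B,\ BC\to A\}$ over $R(A,B,C)$.

Counting all matchings of a $k$-uniform hypergraph with distinct edges was studied by Dudek, Karpinski, Ruciński and Szymańska [11]. They note hardness for $k\ge6$ and ask about $k=3,4,5$. Song, Yin and Zhao [20] prove hardness for edges of size at most three, but their reduction repeats edges. Repeated edges can be made distinct by giving each a private vertex, which covers $k\ge4$. Our second result covers $k=3$. Other borrowed ideas are credited where they are used.

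## 2 Preliminaries

For $n>0$, we write $[n]$ for $\{1,\dots,n\}$.

**Relational Databases.** A relation name $R$ has a finite set $\mathsf{att}(R)$ of attributes. An $R$-fact $f$ assigns a constant $f[A]$ to each $A\in\mathsf{att}(R)$. A database is a finite set of facts. We freely use tuples of constants as constants.

**Functional Dependencies.** An FD has the form $R:X\to Y$ with $X,Y\subseteq\mathsf{att}(R)$. It is a *key* if $X\cup Y=\mathsf{att}(R)$, and *unary* if $|X|\le1$. For a set $\Sigma$ of FDs, $\Sigma_R$ consists of those over $R$. A set $X$ of attributes is *closed* if it contains the right-hand side of every FD of $\Sigma_R$ whose left-hand side it contains. The least closed superset of $X$ is its *closure* $X^+$. Two $R$-facts *conflict* if the set of attributes on which they agree is not closed. A database is *consistent* if no two of its facts conflict.

A *determinant* of $\Sigma_R$ is an inclusion-minimal set that is not closed. Every determinant is the left-hand side of an FD, so the determinants can be listed in polynomial time. We use two observations throughout. Facts that agree on no determinant do not conflict. Facts that agree on $X$ but not on $X^+$ do conflict.

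**Conjunctive Queries.** A conjunctive query (CQ) $Q$ has a tuple $\bar x$ of answer variables and a body of atoms over variables and constants. We have $\bar c\in Q(D)$ if some homomorphism from the body to $D$ maps $\bar x$ to $\bar c$. The query is *self-join-free* if no relation name occurs twice. We refer to [2, 12] for generalized hypertreewidth.

We call $Q$ *$\Sigma$-normal* if its body is consistent when the variables are read as distinct new constants, and every endomorphism of the body that fixes the constants and answer variables is an automorphism. Chasing a CQ with $\Sigma$ and taking the core either shows that it has no answer on any consistent database, or yields a $\Sigma$-normal CQ that is equivalent to it on consistent databases [1]. (The head may then contain constants or repeated variables.) It therefore suffices to classify $\Sigma$-normal queries.

**Approximation.** An FPRAS for a nonnegative function takes an instance together with $\epsilon,\delta>0$. It runs in time polynomial in the size of the instance, $1/\epsilon$ and $\log(1/\delta)$, and its relative error is at most $\epsilon$ with probability at least $1-\delta$.

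## 3 Uniform Repairs

We recall the semantics of [7, 8]. Starting from a database $D$, repeatedly choose two conflicting facts and delete one or both. A consistent database that can be reached in this way is an *operational repair* of $D$. Let $\mathbf I$ be a uniformly random operational repair. For fixed $\Sigma$ and $Q$, we study the following problem.

> **PROBLEM:** $\mathsf{OCQA}^{\mathsf{ur}}(\Sigma,Q)$
> **INPUT:** A database $D$ and a tuple $\bar c$ of constants of $D$.
> **OUTPUT:** $\Pr[\bar c\in Q(\mathbf I)]$.

Let $Z(D)$ be the number of consistent subsets of $D$. We write $\sharp\mathsf{Cons}(\Sigma_R)$ for the problem of computing $Z(D)$ for a database of $R$-facts. Let $D^\circ$ consist of the facts of $D$ that take part in a conflict.

**Lemma 3.1.** *The operational repairs of $D$ are the consistent subsets of $D$ that contain $D\setminus D^\circ$.*

Indeed, if the graph of conflicts is connected and has at least two facts, then all consistent subsets are operational repairs [8, Lemma 5.4]. Different components are repaired independently, and a fact without conflicts is never deleted.

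For a consistent $F\subseteq D$, let $D/F$ consist of the facts of $D^\circ\setminus F$ that conflict with no fact of $F$. By Lemma 3.1,

$$\Pr[F\subseteq\mathbf I]=\frac{Z(D/F)}{Z(D^\circ)}.\tag{1}$$

Conditioned on this event, $\mathbf I$ is the union of $F$, $D\setminus D^\circ$, and a uniformly random consistent subset of $D/F$.

## 4 The Classification

**Classifying the FDs.** We first remove the attributes that can be handled by bipartite matchings.

**Definition 4.1 (Kernel).** The set $\Sigma_R$ is *reducible* if it has exactly one determinant, or exactly two determinants and they have the same closure. Let $C$ be this closure. The *reduct* of $\Sigma_R$ is obtained by deleting the attributes of $C$ from $R$ and from all FDs. The *kernel* is obtained by taking reducts as long as possible. ∎

A set $Y$ is closed in the reduct exactly when $Y\cup C$ is closed in $\Sigma_R$. Hence, among facts that agree on $C$, the conflicts are those of the reduct.

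**Definition 4.2 (Types of FD Sets).** Let $U$ be the set of attributes of the kernel of $\Sigma_R$, and let $X_1,\dots,X_p$ be the determinants of the kernel. We call $\Sigma_R$, and also $R$,

- *simplifiable* if $p=0$;
- *exceptional* if $3\le p\le5$, every $X_i$ has closure $U$, and, for a suitable numbering, $X_i\cup X_j=U$ whenever $2\le i<j\le p$;
- *hard* otherwise. ∎

Simplifiability restates the test of [17], whose three rules (common left-hand side, consensus and marriage) we have merged into one.

**Example 4.3.** A set of at most two keys is simplifiable. So is $\{A\to B,\ B\to A,\ B\to C\}$, with any number of further attributes. The sets $\{A\to B,\ B\to C\}$ and $\{A\to BC,\ B\to AC,\ C\to AB\}$ are hard. The three keys $AB$, $AC$, $BC$ are exceptional over $R(A,B,C)$, but hard over a relation with a fourth attribute. ∎

**Classifying the Queries.** A query may mention a hard relation and yet learn almost nothing about it.

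**Definition 4.4 (Blind Atom).** An attribute is *visible* in an atom of $Q$ if it holds a constant, an answer variable, or a variable that occurs at least twice in the body. An atom over $R$ is *blind* if each of its visible attributes belongs to every determinant of $\Sigma_R$. ∎

**The Main Result.** We can now state the classification.

**Theorem 4.5.** *Let $\Sigma$ be a set of FDs, and $Q$ a $\Sigma$-normal CQ.*

1. *If every atom of $Q$ is blind or is over a simplifiable relation, then $\mathsf{OCQA}^{\mathsf{ur}}(\Sigma,Q)$ admits an FPRAS.*
2. *If some atom of $Q$ over a hard relation is not blind, then $\mathsf{OCQA}^{\mathsf{ur}}(\Sigma,Q)$ admits no FPRAS, unless RP = NP.*

The two items are exhaustive when no relation is exceptional.

**Corollary 4.6.** *Theorem 4.5 is a dichotomy for all CQs if each relation $R$ satisfies one of the following:*

- *(a) the FDs of $\Sigma_R$ are unary;*
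- *(b) $\Sigma_R$ has at most two distinct left-hand sides;*
- *(c) some attribute of $R$ occurs in no FD;*
- *(d) $\Sigma_R$ consists of keys, and some attribute occurs in no left-hand side.*

*Proof.* We check that $R$ is not exceptional. In case (a), three determinants of the kernel are distinct singletons, so no two of them cover $U$. In case (b), the kernel has at most two determinants. In case (c), the unused attribute belongs to $U$ and to the closure of no determinant. In case (d), either $\Sigma_R$ is simplifiable, or it is its own kernel and no two determinants cover $U$. □

Case (c) includes tables with duplicate rows, modelled by adding a row identifier. The next two sections establish the two items of Theorem 4.5. The detailed proofs are in the appendix.

## 5 Approximable Cases

We show the following result, whose second item is Theorem 4.5(1).

**Theorem 5.1.**

1. *Given a simplifiable $\Sigma_R$ and a database $D$ of $R$-facts as input, $Z(D)$ admits an FPRAS. Moreover, a consistent subset can be sampled within total variation distance $\eta$ of uniform, in time polynomial in the input and $1/\eta$.*
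2. *If every atom of a CQ $Q$ is blind or is over a simplifiable relation, then $\mathsf{OCQA}^{\mathsf{ur}}(\Sigma,Q)$ admits an FPRAS.*
3. *For every fixed $k$, $\Pr[\bar c\in Q(\mathbf I)]$ admits an FPRAS with $D$, $\Sigma$, $Q$ and $\bar c$ all part of the input, provided that $Q$ is self-join-free, has generalized hypertreewidth at most $k$, and mentions only simplifiable relations.*

**Item (1).** We follow the decomposition of [17]. Where that algorithm finds a maximum-weight bipartite matching, we need the total weight of all matchings. The weights can be exponentially large, so we use the FPRAS for the permanent of Jerrum, Sinclair and Vigoda [13].

**Item (2).** The Monte Carlo method of [8] does not suffice, because the probability can be exponentially small already for a single FD. Instead, equation (1) and item (1) provide what is needed for the union estimator of Karp, Luby and Madras [16]. A blind atom only detects whether certain independent groups of facts are nonempty, and these events are easy to simulate.

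**Item (3).** The combined schemes of [9, 21] encode a repair or a possible world as a tree of independent local choices, and then apply the FPRAS for tree automata [5]. A random matching does not consist of such choices. We evaluate the query bottom-up on a small weighted sample of intermediate results, and resample after every step. The resampling rule adapts the Karp–Luby estimator, in the spirit of sketches for coverage functions [6]. It needs only the probability that a single fact survives, and samples conditioned on that event.

## 6 Inapproximable Cases

Theorem 4.5(2) follows from the first two items of the next result.

**Theorem 6.1.**

1. *Let $Q$ be a $\Sigma$-normal CQ with an atom over $R$ that is not blind. If $\mathsf{OCQA}^{\mathsf{ur}}(\Sigma,Q)$ admits an FPRAS, then so does $\sharp\mathsf{Cons}(\Sigma_R)$.*
2. *If $\Sigma_R$ is hard, then $\sharp\mathsf{Cons}(\Sigma_R)$ admits no FPRAS, unless RP = NP.*
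3. *Unless RP = NP, there is no FPRAS for counting the subsets of a given set of triples in which no two triples agree in a coordinate.*

**Item (1).** We attach the body of $Q$ to a given database so that it conflicts with exactly one block $B$ of facts. The probability of the query then reveals $Z(D\setminus B)/Z(D)$, and these ratios telescope.

**Item (2).** Facts over the kernel can be padded with a constant on the deleted attributes without changing their conflicts. We may therefore assume that $\Sigma_R$ is its own kernel. Let $X_1,\dots,X_p$ be its determinants. We start with the simplest case.

**Lemma 6.2.** *If two determinants have different closures, then $\sharp\mathsf{Cons}(\Sigma_R)$ admits no FPRAS, unless RP = NP.*

From now on, all determinants have the same closure. Since $\Sigma_R$ is neither simplifiable nor reducible, $p\ge3$. For an attribute $A$, let

$$\omega(A)=\{i\in[p]\mid A\notin X_i\}.$$

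A *pattern* is a sequence $(L_1,\dots,L_r)$ of subsets of $[p]$. Two distinct $r$-tuples *clash* if some $i$ belongs to $L_j$ for every coordinate $j$ in which they differ.

**Lemma 6.3.** *Suppose that each $L_j$ is a singleton or a two-element set of the form $\omega(A)$. There is a polynomial-time injection $\varphi$ from $r$-tuples to $R$-facts such that, for distinct tuples $s$ and $s'$:*

- *$\varphi(s)$ and $\varphi(s')$ agree on $X_i$ iff $i\in L_j$ for every $j$ with $s_j\ne s'_j$;*
- *$\varphi(s)$ and $\varphi(s')$ conflict iff $s$ and $s'$ clash.*

An attribute that is missed by three determinants can be used to repeat facts, much as edges are repeated in [20].

**Lemma 6.4.** *If $|\omega(A)|\ge3$ for some attribute $A$, then $\sharp\mathsf{Cons}(\Sigma_R)$ admits no FPRAS, unless RP = NP.*

The main difficulty is to prove hardness when facts cannot be repeated.

**Proposition 6.5.** *Unless RP = NP, there is no FPRAS for counting the clash-free subsets of a given set of tuples, for each of the following patterns:*

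- *(a) $(\{2,3\},\{1,3\},\{1,2\})$;*
- *(b) $(\{2\},\{1\},\{1,2\},\{4\},\{3\},\{3,4\})$;*
- *(c) $(\{1\},\{2\},\dots,\{6\})$.*

For (a) and (b), we represent each edge of a graph by many long even cycles. The two perfect matchings of a cycle stand for the two orientations of the edge. Every chosen cycle edge must also take an item from a pool associated with the corresponding endpoint. Pools release their items in pairs, so a pool with $2j$ users contributes roughly $j!$ to the count. Since $\ln j!$ is convex, the count is dominated by orientations whose in-degrees are as uneven as possible. Finding such an orientation is the minimum entropy orientation problem of Cardinal, Fiorini and Joret [10].

For (c), we use the reduction from maximum cut due to Sly [18] and Sly and Sun [19]. Their gadgets are random graphs, which need not be realizable by six-tuples. We replace them by Cayley graphs of matrix groups, with the six columns of a matrix as coordinates.

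We can now finish item (2). By Lemma 6.4, we may assume that $|\omega(A)|\le2$ for all $A$. Every attribute then lies in some determinant, so the common closure is $\mathsf{att}(R)$. Let $\Gamma$ be the graph on $[p]$ whose edges are the two-element sets $\omega(A)$. Thus $\{i,j\}$ is an edge exactly when $X_i\cup X_j\neq\mathsf{att}(R)$.

If $\Gamma$ has a triangle, or two disjoint edges, or at least six vertices, then Lemma 6.3 applies, after renumbering, to pattern (a), (b) or (c), respectively. Hardness follows from Proposition 6.5. Otherwise, $p\le5$ and all edges of $\Gamma$ share a vertex. This would make $\Sigma_R$ exceptional rather than hard.

**Item (3).** This is Proposition 6.5(a), since two triples clash under that pattern exactly when they agree in a coordinate.

## 7 Future Work

The exceptional sets are the only obstacle to a full dichotomy for uniform repairs. For the smallest one, $\sharp\mathsf{Cons}$ asks for the number of partial Latin squares within a given set of allowed entries. The bound of five keys has a natural explanation. If every key value is shared by at most two facts, then the conflicts of an exceptional kernel form a graph of degree at most five, and Weitz's algorithm [22] approximates $Z$. It would be interesting to know whether this extends to all databases. If so, uniform repairs would be approximable for some FDs whose cardinality repairs are NP-hard to compute.

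## A Proofs of Section 5

### A.1 Proof of Item (1) of Theorem 5.1

We estimate $Y(D)=Z(D)-1$ recursively. If there is no determinant, then $Y(D)=2^{|D|}-1$. Otherwise, let $X_1$ and $X_2$ be the determinants, with $X_1=X_2$ if there is only one, and let $C$ be their closure.

Partition $D$ into classes of facts that agree on $C$. Facts in different classes conflict exactly when they agree on $X_1$ or on $X_2$. View each class as an edge of a bipartite multigraph, joining its $X_1$-value on the left to its $X_2$-value on the right. Then

$$Y(D)=\sum_{\mu}\ \prod_{E\in\mu}Y(E),\tag{2}$$

where $\mu$ ranges over the nonempty matchings. We estimate each $Y(E)$ recursively, using the reduct.

Suppose that the two sides have $a$ and $b$ nodes. Let $W$ be the $a\times b$ matrix of edge weights, with the weights of parallel edges added. For $1\le k\le\min(a,b)$, the permanent of

$$\begin{pmatrix}W&\mathbf 1_{a\times(a-k)}\\ \mathbf 1_{(b-k)\times b}&0\end{pmatrix}$$

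is $(a-k)!\,(b-k)!$ times the total weight of the matchings of size $k$. The permanent of a nonnegative matrix, with entries given in binary, admits an FPRAS [13]. We can thus evaluate (2) on the estimated weights within a factor $e^{\pm\eta}$.

The recursion makes at most $r=(|\mathsf{att}(R)|+1)|D|$ calls. The right-hand side of (2) is multilinear with nonnegative coefficients, so the logarithmic errors of the calls add up to at most $r\eta$. Taking $\eta=\Theta(\epsilon/r)$, and failure probability $\delta/r$ per call, gives an FPRAS.

Sampling follows by self-reduction [14]. Choose a fact $f$, and let $D_f$ be $D$ without $f$ and the facts in conflict with it. With the estimated probability $Z(D_f)/Z(D)$, keep $f$ and continue with $D_f$. Otherwise, continue with $D\setminus\{f\}$. □

### A.2 Proof of Item (2) of Theorem 5.1

For each relation $R$ that is not simplifiable, partition its facts into *groups* by their values on the intersection of the determinants of $\Sigma_R$. Facts in different groups do not conflict. By Lemma 3.1, the groups and the simplifiable relations are repaired independently.

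A group $G$ is disjoint from $\mathbf I$ with probability $0$ if $G\not\subseteq D^\circ$, and with probability $1/Z(G)\le1/2$ otherwise. By backtracking, we can list up to $T$ consistent subsets of $G$ in time polynomial in $|G|$ and $T$. This either determines $Z(G)$, or shows that the probability is at most $1/T$. Hence we can approximate $\Pr[G\cap\mathbf I\ne\emptyset]$ with relative error $2/T$.

For each homomorphism $h$ from $Q$ to $D$ with $h(\bar x)=\bar c$, let $E_h$ be the following event:

- $h(\alpha)\in\mathbf I$ for every atom $\alpha$ over a simplifiable relation, and
- the group of $h(\alpha)$ meets $\mathbf I$ for every other atom $\alpha$.

We have $\bar c\in Q(\mathbf I)$ exactly when some $E_h$ holds. One direction is immediate. For the other, the invisible attributes of a blind atom hold variables that occur nowhere else, so its image can be replaced by any fact of the same group.

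The number $m$ of these events is polynomial, since $Q$ is fixed. We discard those that require two conflicting facts, and return $0$ if none remains. By (1), item (1) and the above, we can estimate each $\Pr[E_h]$ with small relative error. Conditioned on $E_h$, we can also approximately sample the repairs of the simplifiable relations and the set of groups that meet $\mathbf I$. This information determines which events hold.

Now apply the estimator of [16]. Order the events, choose $h$ with probability proportional to $\Pr[E_h]$, sample conditioned on $E_h$, and test whether $E_h$ is the first event that holds. The test succeeds with probability $\Pr[\bigcup_hE_h]/\sum_h\Pr[E_h]\ge1/m$. Polynomially many trials, with all estimation and sampling errors of order $\epsilon/m$, give an FPRAS. □

### A.3 Proof of Item (3) of Theorem 5.1

**Step 1: A Tree of Semijoins.** Substitute $\bar c$ for $\bar x$. Compute in polynomial time a generalized hypertree decomposition of width at most $3k+1$ [2, 12]. For each bag, join its covering atoms over $D$ and project onto the bag. This gives a polynomial-size set of assignments that contains the restriction of every homomorphism from $Q$ to $D$.

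Assign each atom to a bag that contains its variables. Process the bags bottom-up, filtering the assignments of a bag by one semijoin for each assigned atom, evaluated in $\mathbf I$, and one semijoin for each child. The query holds in $\mathbf I$ exactly when the final set is nonempty.

This computation is a binary tree with $m$ nodes, each holding a subset of a universe of size at most $s$, where $m$ and $s$ are polynomial. A leaf holds either a fixed set or the repair of one relation. Since $Q$ is self-join-free, the leaves are independent. A semijoin distributes over unions in each argument, and is empty if an argument is empty. Consequently, once the sets in the subtrees that branch off the path from a node to the root are fixed, there is a set $B$ with the following property: the final set is nonempty exactly when the set at that node meets $B$.

**Step 2: The Algorithm.** We maintain a set of nodes that meets each root-to-leaf path exactly once. Each of these nodes carries a finite measure on the subsets of its universe. Let $V$ be the mass, under the product of these measures, of the event that the final set is nonempty. We start with the leaves and their true distributions, so initially $V$ is the desired probability.

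To *compress* a measure $\nu$, let $w(x)=\nu(\{A\mid x\in A\})$ and $\Omega=\{x\mid w(x)>0\}$. If $\Omega$ is empty, then $V=0$ and we stop. Otherwise, repeat the following $T$ times independently. Choose $x\in\Omega$ uniformly, draw $A$ from $\nu$ conditioned on $x\in A$, and give it the mass $u(A)/T$, where

$$u(A)=\frac{|\Omega|}{\sum_{y\in A}1/w(y)}.$$

These $T$ point masses replace $\nu$.

We first compress every leaf. We then repeatedly replace two siblings by their parent, give the parent the image of their product measure under the semijoin, and compress it. The replacement involves at most $T^2$ point masses and does not change $V$. At the root, we compute $V$ directly and output it.

**Step 3: The Error.** One draw yields a nonempty set $A$ with probability $\nu(A)/u(A)$. Fix a set $B$, and let $\nu_B=\nu(\{A\mid A\cap B\ne\emptyset\})$. The variable $u(A)\cdot\mathbf 1[A\cap B\neq\emptyset]$ has mean $\nu_B$. It is at most $s\,\nu_B$, because every $y\in A\cap B$ satisfies $u(A)\le s\,w(y)\le s\,\nu_B$.

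By Step 1, $V$ is a nonnegative linear combination of the numbers $\nu_B$, with coefficients determined by the other measures. After the compression, the new value is thus an average of $T$ independent variables with mean $V$ and range $[0,sV]$. So each compression multiplies $V$ by a factor with conditional mean $1$ and conditional second moment at most $1+s/T$. (If $V=0$, take the factor to be $1$.)

The product of all these factors has mean $1$ and variance at most $(1+s/T)^m-1$. For a suitable $T=O(sm/\epsilon^2)$, Chebyshev's inequality puts it within $1\pm\epsilon/2$ with probability at least $0.9$.

At the leaves, (1) and item (1) give approximate values of $w$ and approximate conditional draws. We make every draw accurate to $O(1/(mT))$ in total variation, so that with probability at least $0.9$ all of them coincide with exact draws. We compute and round all masses with relative error $O(\epsilon/m)$. Since $V$ is linear in each measure, this adds a factor $1\pm O(\epsilon/m)$ per compression. With suitable constants, the output has relative error at most $\epsilon$ with probability at least $3/4$. Taking a median completes the proof. □

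## B Proofs of Section 6

We write $\mathsf{mis}(G)$ and $\mathsf{cut}(G)$ for the sizes of a largest independent set and a largest cut of a graph $G$. There is a constant $\delta_0>0$ such that, on cubic graphs with $n$ vertices, approximating either number within an additive error $\delta_0n$ is NP-hard [3]. A randomized polynomial-time algorithm for either task would imply NP ⊆ BPP, and hence RP = NP.

### B.1 Proof of Item (1) of Theorem 6.1

Let $\alpha$ be the atom that is not blind. Choose a visible attribute $A$ of $\alpha$ and a determinant $X$ with $A\notin X$. Given a nonempty database $D$ of $R$-facts, let $B$ be the set of all facts with some fixed $X$-value that occurs in $D$. It suffices to approximate $Z(D)/Z(D\setminus B)$, since we can then continue with $D\setminus B$ and multiply the ratios.

**The Database.** Let $F$ be the body of $Q$, with its variables read as new constants, and let $\bar c$ be the corresponding answer tuple. Rename the values of $D$ injectively in each column, as follows. For $E\in X$, the common $E$-value of $B$ becomes $\alpha[E]$. Every other value becomes a *fresh* constant, which occurs neither in $F$ nor in another column. This preserves the conflicts within $D$. Every fact of $D$ now has a fresh $A$-value. Let $D'=D\cup F$.

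**The Query.** We claim that, for $I\subseteq D'$, we have $\bar c\in Q(I)$ exactly when $F\subseteq I$. One direction is clear. For the other, let $h$ witness $\bar c\in Q(I)$.

Let $\rho$ fix the constants of $F$ and send each fresh constant of a column $E$ to $\alpha[E]$. It maps every fact of $D$ to $\alpha$. Since $Q$ is $\Sigma$-normal, $\rho\circ h$ is an automorphism of $F$. Precomposing $h$ with its inverse, we may assume that $\rho\circ h$ is the identity. Then $h$ fixes every atom other than $\alpha$, and $h(\alpha)\in D\cup\{\alpha\}$.

Consider the term $\alpha[A]$. If it is a constant or an answer variable, or occurs in another atom, then $h$ fixes it. Otherwise, it occurs in two columns of $\alpha$. In either case its image is not fresh. Hence $h(\alpha)=\alpha$, which proves the claim.

**The Probability.** A fact of $D$ and an $R$-fact of $F$ can agree only on attributes of $X$. By the minimality of $X$, they conflict exactly when the first belongs to $B$ and the second agrees with $\alpha$ on $X$. Let $t\ge1$ be the number of such facts in $F$. The other facts of $F$ have no conflicts, because $F$ is consistent. By Lemma 3.1, the probability of the answer over $D'$ is

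$$P=\frac{Z(D\setminus B)}{Z(D)+(2^t-1)\,Z(D\setminus B)}.$$

Here each fact of $D$ without conflicts in $D'$ contributes a factor $2$ that cancels. It follows that

$$Z(D)/Z(D\setminus B)=1/P-(2^t-1).$$

The left-hand side is at least $1$. Therefore a relative error $\eta$ in $1/P$ causes a relative error of at most $2^t\eta$, and $t$ is bounded by the size of $Q$. □

### B.2 Proof of Lemma 6.2

Choose determinants $X$ and $Y$ with $Y\not\subseteq X^+$. Let $G$ be a graph with $n$ vertices and $m$ edges, and let $K=10n$. A *tag* is a triple $\tau=(e,\sigma,r)$, where $e$ is an edge, $\sigma\in\{0,1\}$ and $r\in[K]$. For each tag and each endpoint $v$ of $e$, create a fact with the following values.

| Attributes | Value |
|---|---|
| $X\cap Y$ | $0$ |
| $X\setminus Y$ | $v$ |
| $(X^+\setminus X)\cap Y$ | $\sigma$ |
| $X^+\setminus(X\cup Y)$ | $(v,\sigma)$ |
| $Y\setminus X^+$ | $\tau$ |
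| all others | $(v,\tau)$ |

Two facts with the same $v$ agree exactly on $X^+$ if they have the same $\sigma$, and exactly on $X$ otherwise. Two facts with different $v$ agree exactly on $Y$ if they have the same tag. Otherwise they agree on a subset of $Y\cap X^+\subsetneq Y$, which is closed. Thus the facts are distinct, and two of them conflict exactly when they have the same $v$ and different $\sigma$, or the same tag.

For a map $s:V(G)\to\{0,1\}$, consider the facts with $\sigma=s(v)$. An edge that is not cut by $s$ contributes $K$ disjoint conflicting pairs, and hence a factor $3^K$ to the number of consistent subsets. An edge that is cut contributes $4^K$. Every consistent subset arises from some $s$. Therefore

$$1\le\frac{Z(D)}{3^{Km}\,(4/3)^{K\cdot\mathsf{cut}(G)}}\le2^n.$$

Since $(4/3)^K>4\cdot2^n$, an estimate of $Z(D)$ within a factor $2$ determines $\mathsf{cut}(G)$. □

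### B.3 Proof of Lemma 6.3

Let $\varphi(s)[A]$ be the tuple of those $s_j$ for which $L_j\subseteq\omega(A)$.

If $i\in L_j$, then no attribute of $X_i$ records $s_j$. If $i\notin L_j$, then some attribute of $X_i$ records it: for $L_j=\{k\}$, take any attribute of $X_i\setminus X_k$, and for $L_j=\omega(A)$, take $A$. This proves the first statement.

Since $p\ge3$, no $L_j$ equals $[p]$. So the images of distinct tuples disagree on some determinant, and hence on the common closure. In particular, $\varphi$ is injective. The images therefore conflict exactly when they agree on some determinant, that is, when the tuples clash. □

### B.4 Proof of Lemma 6.4

Call two $d$-tuples *adjacent* if they differ in exactly one coordinate. This is the same as clashing under the pattern $(\{1\},\dots,\{d\})$. A *port* of a set $S$ of $d$-tuples is a pair $(x,i)$ with $x\in S$ such that no other tuple of $S$ differs from $x$ only in coordinate $i$. We first show how to connect ports.

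**Lemma B.1.** *Let $d\ge3$. Consider disjoint pairs of ports $(x,i),(x',i')$ of $S$, where $x$ and $x'$ differ in every coordinate. We can add $2d$ tuples for each pair so that the only new adjacencies form, for each pair, a path from $x$ to $x'$ through its $2d$ tuples.*

*Proof.* For each pair, take tuples $z$ and $z'$ that differ exactly in coordinate $1$ and consist of new constants, private to this pair. Turn $x$ into $z$ one coordinate at a time, beginning with $i$ and ending with a coordinate other than $1$. This is possible because $d\ge3$. Turn $x'$ into $z'$ in the same way, beginning with $i'$.

Within each half, only consecutive tuples are adjacent. Tuples from different halves differ in coordinate $1$. Unless they are $z$ and $z'$, they also differ in a coordinate that one of the halves changes last.

Finally, a new tuple can be adjacent to a tuple outside these $2d$ only if it contains exactly one private constant. It is then the first tuple of its half, say the one next to $x$, and the other tuple agrees with $x$ outside coordinate $i$. Since $(x,i)$ is a port and is used only once, that other tuple is $x$. □

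Let $G$ be a cubic graph with $n$ vertices. Start with the triples $(v,v,v)$, and use the three ports of each for the three incident edges. Lemma B.1 gives a set of $10n$ triples whose adjacency graph $G'$ is $G$ with every edge subdivided six times. Subdividing an edge twice increases the independence number by one, so $\mathsf{mis}(G')=\mathsf{mis}(G)+9n/2$.

Renumber the determinants so that $\{1,2,3\}\subseteq\omega(A)$. Apply Lemma 6.3 with the pattern $(\{1\},\{2\},\{3\})$. Then replace each fact by $M$ copies, distinguished by appending an index to the $A$-value.

Since $A\notin X_1\cup X_2\cup X_3$, copies of different triples conflict exactly when the triples are adjacent. Copies of the same triple agree exactly on $\mathsf{att}(R)\setminus\{A\}$, so either all such pairs conflict or none does. Accordingly, put $\lambda=M$ or $\lambda=2^M-1$. Then $Z(D)=\sum_J\lambda^{|J|}$, where $J$ ranges over the independent sets of $G'$. Hence

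$$\mathsf{mis}(G')\le\log_\lambda Z(D)\le\mathsf{mis}(G')+\frac{10n}{\log_2\lambda}.$$

For a large enough constant $M$, an FPRAS would approximate $\mathsf{mis}(G)$ within $\delta_0n$. □

### B.5 Proof of Items (a) and (b) of Proposition 6.5

**Step 1: An Orientation Problem.** Let $H(x)=x\ln x$, with $H(0)=0$. For a graph $G$, let $\mathsf{opt}(G)$ be the maximum of $\sum_vH(d_v)$ over all orientations, where $d_v$ is the in-degree of $v$. This problem is known to be NP-hard [10]. We give a short proof that also provides the gap we need.

**Lemma B.2.** *If $G$ is obtained from a cubic graph $G_0$ with $n_0$ vertices by subdividing every edge twice, then*

$$\mathsf{opt}(G)=3n_0\ln3+\mathsf{mis}(G_0)\ln(64/27).$$

*Proof.* Fix an orientation. The two inner vertices of a subdivided edge contribute either $0$ or $2\ln2$. In the latter case, an end edge points away from a vertex of $G_0$, and we charge the contribution to one such vertex.

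A vertex of $G_0$ with $a$ charges has in-degree at most $3-a$. Its own contribution plus its charges is thus at most $3\ln3$, $4\ln2$, $4\ln2$ or $6\ln2$, for $a=0,1,2,3$ respectively. We have $4\ln2<3\ln3$, and the vertices with three charges form an independent set. This gives the upper bound.

For the lower bound, make the vertices of a largest independent set sources, and the other vertices of $G_0$ sinks. On each subdivided edge that leaves a source, direct the middle edge towards the neighbour of that source. □

Let $G$ be such a graph, with vertex set $[n]$ and $m\le3n/2$ edges. It suffices to approximate $\mathsf{opt}(G)$ within $0.4$.

**Step 2: The Tuples.** Let $\ell>n$ be a prime, to be chosen below. Put $K=\ell^4$ and $M=9K^2$. Put $N=M$ for pattern (a), and $N=M^2$ for pattern (b).

A *slot* is a pair $(v,i)\in[n]\times\mathbb Z_\ell$. We view it as the edge from left node $i$ to right node $i+v$ in a complete bipartite graph on two copies of $\mathbb Z_\ell$. For an edge $uv$ of $G$, the slots of $u$ and $v$ form a single cycle of length $2\ell$, because $\ell$ is prime. Its two perfect matchings are the slots of $u$ and the slots of $v$.

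The slot $(v,i)$ has $N$ *cells*, namely the triples $(i,i+v,c)$ with $c\in[N]$. A *wire* is a triple $w=(uv,t,r)$, where $uv$ is an edge of $G$, $t\in\{1,2\}$ is its *type*, and $r\in[K]$.

For each wire $w=(uv,t,r)$ and each cell $e=(a,b,c)$ of a slot of $u$ or $v$, we create one *wire tuple*. For each cell $e=(a,b,c)$, we create $M$ *cell tuples* of each form listed below. Every $*$ stands for a constant that is used only once.

| Pattern | Wire tuple | Cell tuples |
|---|---|---|
| (a) | $((w,a),(w,b),(e,t))$ | $(e,*,(e,1))$, $(e,e,*)$, $(*,e,(e,2))$ |
| (b) | $(a,b,c,t,t,w)$ | $(a,b,c,1,2,*)$, $(a,b,c,2,1,*)$ |

Under (a), tuples clash when they agree in a coordinate. Under (b), they clash when they are equal on one half, and agree in the first or second coordinate of the other half. In both cases, two wire tuples clash exactly when

- they have the same wire and their slots share a node, or
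- they have the same cell and their wires have the same type.

A cell tuple clashes only with tuples of its own cell.

A clash-free set therefore has $k\in\{0,1,2\}$ wire tuples in each cell, at most one of each type. Let $b_k$ be the number of ways to add cell tuples to such a cell. By inspection,

$$(b_0,b_1,b_2)=\begin{cases}(M^2+3M+1,\ 2M+1,\ M+1)&\text{for (a)},\\ ((M+1)^2,\ 1,\ 1)&\text{for (b)}.\end{cases}$$

In both cases, $Nb_1/b_0\le2$, and $\kappa=Nb_2/b_0$ lies in $[1/2,1]$.

In a clash-free set, the slots used by a wire $w$ form a matching $\mu_w$ of its cycle. Given these matchings, let $j_t(v,i)\le3K$ be the number of wires of type $t$ that use the slot $(v,i)$. These wires must choose distinct cells of the slot. The number $Z$ of clash-free sets is therefore

$$Z=\sum_{(\mu_w)_w}\ \prod_{(v,i)}W\big(j_1(v,i),\,j_2(v,i)\big),\tag{3}$$

where, with brackets denoting a coefficient,

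$$W(j_1,j_2)=j_1!\,j_2!\;[y_1^{j_1}y_2^{j_2}]\,\big(b_0+b_1(y_1+y_2)+b_2y_1y_2\big)^N.$$

**Step 3: The Weight of a Slot.** Put $\psi(j)=\frac j2\ln(\kappa j/\mathrm e)$, with $\psi(0)=0$. We claim that, for $j,j_1,j_2\le3K$,

$$\ln W(j_1,j_2)\le N\ln b_0+\psi(j_1)+\psi(j_2)+O(\sqrt K),\tag{4}$$

$$\ln W(j,j)\ge N\ln b_0+2\psi(j)-\ln2.\tag{5}$$

For (4), evaluate the polynomial at $y_t=\sqrt{j_t/\kappa}$, with the convention $0^0=1$. Its coefficients are nonnegative, so the one in question is at most

$$b_0^N\exp\big(2(y_1+y_2)+\kappa y_1y_2\big)\big/\big(y_1^{j_1}y_2^{j_2}\big).$$

Now use $\kappa y_1y_2\le(j_1+j_2)/2$, $y_t=O(\sqrt K)$, and $\ln j!\le j\ln(j/\mathrm e)+O(\ln K)$.

For (5), keep only the terms in which the two types use the same cells. This gives

$$W(j,j)\ge j!^2\binom Nj b_2^j\,b_0^{N-j}=b_0^N\,j!\,\kappa^j\prod_{r<j}\Big(1-\frac rN\Big).$$

The product is at least $1-j^2/(2N)\ge1/2$, and $j!\ge(j/\mathrm e)^j$.

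**Step 4: The Total Count.** Let $\Lambda=\ln(\kappa K/\mathrm e)$, so that

$$\psi(j)=\tfrac12\Lambda j+\tfrac12K\,H(j/K).$$

Let $B=n\ell N\ln b_0+\Lambda Km\ell$. This number can be computed to any polynomial precision.

For a lower bound, take an optimal orientation. Let each wire use all the slots of the head of its edge. Then $j_1(v,i)=j_2(v,i)=Kd_v$, and (3) and (5) give

$$\ln Z\ge B+K\ell\cdot\mathsf{opt}(G)-n\ell\ln2.$$

For an upper bound, fix the matchings $\mu_w$, a position $i$ and a type $t$. The slots $(u,i)$ and $(v,i)$ share their left node, so a wire uses at most one of them. For each $r\in[K]$, the wires $(uv,t,r)$ therefore define a partial orientation of $G$. The number $j_t(v,i)/K$ is the average in-degree of $v$ in these $K$ partial orientations. Since $H$ is convex, and nondecreasing on the nonnegative integers,

$$\sum_vH\big(j_t(v,i)/K\big)\le\mathsf{opt}(G).$$

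Let $u_w$ be the number of nodes left uncovered by $\mu_w$, so that $|\mu_w|=\ell-u_w/2$. Put $z=\mathrm e^{-\Lambda/4}=O(1/\ell)$. There are $2Km$ wires. Summing (4) over all slots shows that the corresponding term of (3) is at most

$$\exp\big(B+K\ell\cdot\mathsf{opt}(G)+O(n\ell\sqrt K)\big)\prod_wz^{u_w}.$$

At most two matchings of a cycle leave the same set of nodes uncovered. Hence, for each wire, $\sum_{\mu_w}z^{u_w}\le2(1+z)^{2\ell}=O(1)$. It follows that

$$\ln Z\le B+K\ell\cdot\mathsf{opt}(G)+O(n\ell\sqrt K+nK).$$

Combining the two bounds, we obtain

$$\left|\frac{\ln Z-B}{K\ell}-\mathsf{opt}(G)\right|=O(n/\ell),$$

where the implied constant is absolute. Choose a prime $\ell=O(n)$ large enough to make this error at most $0.1$. The set of tuples has polynomial size. An estimate of $Z$ within a factor $2$ then gives $\mathsf{opt}(G)$ within $0.4$, and so determines $\mathsf{mis}(G_0)$ by Lemma B.2. □

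### B.6 Proof of Item (c) of Proposition 6.5

Here the clash-free sets are the independent sets of the adjacency graph defined in Section B.4.

We use the following known facts about random independent sets (the hard-core model with activity $1$) on the infinite rooted $6$-regular tree; see [18, 19]. Since $1>5^5/4^6$, there are two distinct extremal Gibbs measures $\nu^+$ and $\nu^-$, obtained by occupying a distant even or odd level. Under $\nu^+$, an even vertex is occupied with probability $\rho^+$ and an odd vertex with probability $\rho^-$, where $0<\rho^-<\rho^+$ and $\rho^++\rho^-<1$. Under $\nu^-$, the roles are exchanged. Both measures are Markov chains indexed by the tree, with transition probabilities that depend only on parity. We need this special case of the local convergence theorem of Sly and Sun.

**Theorem B.3 ([19]).** *Consider a sequence of connected, vertex-transitive, bipartite $6$-regular graphs whose girth tends to infinity. For every fixed radius, the restriction of a uniformly random independent set to the ball of that radius around a vertex converges in distribution to the restriction of $(\nu^++\nu^-)/2$.*

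**Step 1: Graphs of Large Girth.** We realize such a sequence by six-tuples, using the standard reflection representation of a Coxeter group [15]. Let $C$ be the $6\times6$ matrix with $1$ on the diagonal and $-1$ elsewhere. Let $e_i$ be the $i$-th unit vector, and put

$$r_i=Ce_i,\qquad S_i=I-2r_ie_i^{\mathsf T}.$$

Direct computation gives $S_i^2=I$, $\det S_i=-1$ and $S_iCS_i^{\mathsf T}=C$.

For an odd prime $q$, let $G_q$ be the group generated by the $S_i$ over $\mathbb F_q$. View each of its matrices as the six-tuple of its columns. Then $g$ and $gS_i$ differ exactly in column $i$.

Conversely, suppose that $g,g'\in G_q$ differ only in column $i$. Then $g^{-1}g'=I+we_i^{\mathsf T}$ for some vector $w$. This matrix preserves $C$, which gives $(w+r_i)(w+r_i)^{\mathsf T}=r_ir_i^{\mathsf T}$. Hence $w\in\{0,-2r_i\}$. The adjacency graph on $G_q$ is therefore the Cayley graph with generators $S_1,\dots,S_6$. It is connected and vertex-transitive, and the determinant shows that it is bipartite.

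Over the integers, multiplying a row vector $x$ by $S_i$ replaces $x_i$ by $2\sum_{j\ne i}x_j-x_i$. Start with the all-ones vector and apply a word without two equal consecutive letters. By induction, all entries stay positive, and each step makes the changed entry the unique maximum. So no nonempty word of this kind equals $I$ over the integers. For words of bounded length, the same holds modulo every large prime. Thus the graphs $G_q$ are $6$-regular for large $q$, and their girth tends to infinity.

**Step 2: The Gadget.** Fix an integer $k$. In the tree, choose $6k$ vertices at a common depth. Below the $t$-th of them, choose a descendant $x_t$ at distance $L$ or $L+1$, so that $3k$ of the $x_t$ are even and $3k$ are odd. Put $\varepsilon_t=+$ if $x_t$ is even, and $\varepsilon_t=-$ otherwise. Let $y_t$ be a child of $x_t$. Define

$$\pi_\pm(1)=\rho^\pm,\qquad\pi_\pm(0)=1-\rho^+-\rho^-.$$

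For $a\in\{0,1\}^{6k}$, consider the event that every $y_t$ is unoccupied and every $x_t$ has state $a_t$. Its probability under $\nu^s$ tends to $\prod_t\pi_{s\varepsilon_t}(a_t)$ as $L\to\infty$. Indeed, the branches are independent given the states at the common depth, and the two-step chain along each branch has positive transition probabilities.

These finitely many limits are positive. Choose $L$ large, and then $q$ large. Identify a ball of $G_q$ with the relevant part of the tree, and delete the vertices $y_t$. The result is our gadget. By Theorem B.3, the number of its independent sets with states $a$ on the $x_t$ is within a factor $2$ of

$$c\sum_{s\in\{+,-\}}\prod_t\pi_{s\varepsilon_t}(a_t),\tag{6}$$

where $c$ is half the number of independent sets of $G_q$. The gadget depends only on $k$. Each $x_t$ forms a port together with the coordinate in which it differed from $y_t$.

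**Step 3: The Reduction.** Let $G$ be a cubic graph with $n$ vertices. Take one gadget per vertex, over disjoint sets of constants. For each edge of $G$, use Lemma B.1 to connect $k$ pairs of even ports and $k$ pairs of odd ports of the two gadgets. Every port is used once.

Each connecting path has twelve inner vertices. Given the states of its two ends, its number of independent sets is the corresponding entry of

$$P=\begin{pmatrix}377&233\\233&144\end{pmatrix},\qquad\det P=-1.$$

Put $N_{ss'}=\sum_{a,a'}\pi_s(a)P_{aa'}\pi_{s'}(a')$. The vectors $\pi_+$ and $\pi_-$ are linearly independent, so the symmetric matrix $N$ has negative determinant. Hence

$$\theta=\frac{N_{+-}^2}{N_{++}N_{--}}>1,$$

and $\theta$ does not depend on $k$. By (6), the total number $Z$ of independent sets is within a factor $2^n$ of

$$c^n\sum_{s:V(G)\to\{+,-\}}\ \prod_{uv\in E(G)}\big(N_{s(u),s(v)}\,N_{-s(u),-s(v)}\big)^k.$$

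An edge contributes $(N_{++}N_{--})^k$, multiplied by $\theta^k$ if it is cut by $s$. Thus, for a constant $c'$ that depends only on $k$,

$$\big|\ln Z-c'n-k\ln\theta\cdot\mathsf{cut}(G)\big|\le2n\ln2.$$

For a large enough constant $k$, an FPRAS for $Z$ would approximate $\mathsf{cut}(G)$ within $\delta_0n$. □
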